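# Differentiation of Integrals and Mycielski-Regular Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be a Borel probability measure on a separable metric space. Draw independent points from $\mu$, and predict a measurable function at $x$ by its value at the earliest of the drawn points nearest to $x$. The measure is Mycielski-regular if, for each function, the predictions almost surely converge to it in measure. We show that this holds as soon as averages over balls differentiate the Orlicz space $\exp L^p$ for one finite $p$. Atoms and distance ties are allowed. The implication fails for every Young function that is not eventually bounded by some $\exp(u^p)$, even on compact subsets of Hilbert space. We also characterize the measures with the stronger property of having moderated Voronoi tessellations. For that property, given a necessary condition on the mass of spheres, the corresponding threshold is polynomial growth.

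Mathematical Reviews subject classification: Primary: 28A15; Secondary: 60F15, 60D05

Key words: differentiation of integrals, nearest neighbor, Voronoi tessellation, Orlicz space

## 1 Introduction

Let $(X,\rho)$ be a separable metric space and $\mu$ a Borel probability measure on $X$. *Measurable* will refer to the completion of $\mu$, so that Radon probability measures on $\mathbb R^d$ are included. Give $X^{\mathbb N}$ the product measure $\lambda=\mu^{\mathbb N}$. For $\omega=(x_i)_{i\ge0}$ and $x\in X$, let $\pi_n(x)$ be the point nearest to $x$ among $x_0,\dots,x_{n-1}$, a tie going to the smallest index. For $f:X\to\mathbb R$ put $f_n=f\circ\pi_n$. The subject starts from a result of Mycielski [13].

**Theorem 1.1.** *If $X$ is the Euclidean space $\mathbb R^d$, then for every measurable $f$ and every $\epsilon>0$,*
$$(\lambda\times\mu)\{(\omega,x):|f_n(x)-f(x)|\ge\epsilon\}\to0. \tag{1}$$

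Mycielski expected that, moreover,
$$f_n\to f\ \text{ in $\mu$-measure, for $\lambda$-almost every }\omega. \tag{2}$$
Fremlin [8] calls $\mu$ *Mycielski-regular* when (2) holds for every measurable $f$. He proved this for Radon probability measures on the line and for Lebesgue measure on a cube. He also showed that it follows from a bound on the sizes of Voronoi tiles, which he called having *moderated Voronoi tessellations*. Bass [1, Theorem 3.2] obtained both properties for normalized Hausdorff measure on a self-similar set, under the open set condition with a convex open set. He also asked whether (1) implies (2).

There is a parallel literature in pattern recognition. Wagner [18] and Fritz [9] proved almost sure convergence of the nearest neighbor error in $\mathbb R^d$ under regularity assumptions. In metric spaces, (1) follows from the Lebesgue density theorem (Devroye [6], Cesari and Colomboni [3]), and Pestov [14] has identified the complete separable spaces in which (1) holds for every measure. Almost sure results are also known for rules using $k_n\to\infty$ neighbors. They hold in $\mathbb R^d$ with randomized tie-breaking [7], in spaces of $\sigma$-finite Nagata dimension when there are no ties [12], and under the density theorem when $k_n/\log n\to\infty$ [4].

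Our aim is to find how much differentiation a single neighbor requires. Let $\Phi$ be a Young function, and suppose that averages over small balls converge almost everywhere to $f$ for each $f\in L^\Phi(\mu)$. We prove the following.

- This hypothesis implies Mycielski-regularity, for all measures on all separable metric spaces, if and only if $\Phi(u)\le\exp(u^p)$ for some $p$ and all large $u$ (Theorems 3.2 and 3.8).
- Moderated Voronoi tessellations require a condition that we call *light spheres*. For measures with light spheres, the hypothesis implies moderated Voronoi tessellations if and only if $\Phi(u)\le u^p$ for some $p$ and all large $u$ (Corollary 3.7 and Theorem 3.8).

The second statement rests on Theorem 3.6, a necessary and sufficient condition for an arbitrary $\mu$ to have moderated Voronoi tessellations.

The counterexamples lie in Hilbert space. They show that there neither (1) nor the density theorem implies (2). In the other direction, both conclusions of Bass's theorem hold for every Radon probability measure on a finite-dimensional normed space, and for every doubling measure. The tools needed in $\mathbb R^d$, namely cones and bounded differences, are familiar from [16] and [7]. The new difficulty in general spaces is that one sample point may be nearest to a large part of the space, and ties may keep it so for a very long time.

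Section 2 collects the definitions and the inequalities that we quote. The results are proved in Section 3.

## 2 Foundations

We write $B(x,r)$ and $U(x,r)$ for closed and open balls, $1_E$ for the indicator of $E$, and $\mathbb E$ for expectation. Put $\omega[n]=\{x_0,\dots,x_{n-1}\}$ and $X_c=\{x:\mu\{x\}=0\}$. We discard the complement of the support, which is null, so that every ball of positive radius has positive measure. A given null set almost surely contains no $x_i$, so it is enough to consider Borel functions.

**Definition 2.1.** *The Voronoi tile of $z\in\omega[n]$ is $\{x:\pi_n(x)=z\}$. Removing $z$ from it gives the punctured tile.*

The punctured tiles partition $X\setminus\omega[n]$. Our first example shows that any proof of Theorem 3.2 has to use the rule for ties.

**Example.** Let $X=\prod_{s\ge1}Y_s$, with each $Y_s$ finite, and let $\mu$ be the product of the uniform measures. Put $\rho(x,y)=2^{-s}$ if $x$ and $y$ first differ in coordinate $s$. Averages of an integrable function over small balls converge to it almost everywhere, by the martingale theorem. Take $Z_s\subseteq Y_s$ of proportion $2^{-s-2}$, and let $E=\{x:x(s)\in Z_s\text{ for some }s\}$. Then $\mu E\le1/4$.

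Suppose that the first $s-1$ coordinates determine $N$ cylinders. With a positive probability not depending on $\operatorname{Card}Y_s$, a run of $N$ consecutive sample points visits all these cylinders and has all its $s$th coordinates in $Z_s$. Choose $Y_s$ so large that, with probability at least $1-2^{-s}$, such a run ends at $x_{n-1}$ for some $n$ with $s\le n\le\frac12\operatorname{Card}Y_s$. For this $n$, the points $x$ whose $s$th coordinate has not been sampled have measure at least $1/2$. Each is equidistant from all the sample points in its cylinder, and the last of those is in $E$. So if ties went to the *largest* index, (2) would fail for $f=1_E$.

### 2.1 Moderated Voronoi Tessellations

The following definition and theorem are Fremlin's [8]; see also [1, Section 2.1].

**Definition 2.2.** *Let $\Lambda_n(M)$ be the total measure of the punctured tiles of $\omega[n]$ that have measure at least $M/n$. The measure $\mu$ has moderated Voronoi tessellations if to each $\epsilon>0$ there corresponds an $M$ with*
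$$\sum_{n\ge1}\lambda\{\Lambda_n(M)\ge\epsilon\}<\infty .$$

**Theorem 2.3.** *A Borel probability measure on a separable metric space that has moderated Voronoi tessellations is Mycielski-regular.*

### 2.2 Balls and Differentiation

A *Young function* is an unbounded, nondecreasing, convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. The space $L^\Phi\subseteq L^1$ consists of the $f$ such that $\int\Phi(c|f|)\,d\mu<\infty$ for some $c>0$. We say that $\mu$ *differentiates* $L^\Phi$ if, for each $f\in L^\Phi$, the average of $f$ over $B(x,r)$ tends to $f(x)$ as $r\downarrow0$, for almost every $x$.

For integrable $g\ge0$, let $g^*(x)$ be the supremum over $r>0$ of the averages of $g$ over $B(x,r)$. It is finite wherever the averages stay bounded as $r\downarrow0$. By monotone limits, $\int_Wg\,d\mu\le g^*(x)\mu W$ for every open or closed ball $W$ centered at $x$.

**Definition 2.4.** *Condition $(\mathrm M_{\exp})$ says that $g^*<\infty$ almost everywhere whenever $g\ge0$ and $\int\exp(g^p)\,d\mu<\infty$ for all $p\ge1$. Condition $(\mathrm M_{\rm pol})$ says the same whenever $g\ge0$ and $\int g^p\,d\mu<\infty$ for all $p\ge1$.*

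Clearly $(\mathrm M_{\rm pol})$ implies $(\mathrm M_{\exp})$.

For $k\ge1$ put
$$r_k(x)=\min\{r\ge0:\mu B(x,r)\ge2^{-k}\},$$
and let $B_k(x)$ and $U_k(x)$ be the closed and open balls of this radius about $x$. The functions $r_k$ are Borel and decrease to $0$. They are positive on $X_c$, and
$$\mu U_k(x)\le2^{-k}\le\mu B_k(x).$$
We write $A_kg(x)$ for the average of $g$ over $B_k(x)$.

**Definition 2.5.** *The measure $\mu$ has light spheres if*
$$\lim_{T\to\infty}\ \limsup_{k\to\infty}\ \mu\{x\in X_c:\mu B_k(x)>T2^{-k}\}=0 .$$

This holds, for instance, if $\limsup_{r\downarrow0}\mu B(x,r)/\mu U(x,r)<\infty$ almost everywhere.

### 2.3 Probability Inequalities

The following facts are standard; see [2]. If $Y$ is a function of $m$ independent variables, and changing one of them changes $Y$ by at most $c$, then McDiarmid's inequality gives, for $t>0$,
$$\Pr\{Y\ge\mathbb EY+t\}\le\exp\big(-2t^2/(mc^2)\big). \tag{3}$$
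If $Y$ is a sum of independent variables with values in $[0,\delta]$, then Chernoff's inequality gives
$$\Pr\{Y\ge\epsilon\}\le(e\,\mathbb EY/\epsilon)^{\epsilon/\delta}. \tag{4}$$
For probability measures $\nu\ll\sigma$, let $\operatorname{Ent}(\nu|\sigma)=\int\log(d\nu/d\sigma)\,d\nu$. If $\sigma$ is a product measure, this is at least the sum of the relative entropies of the marginals, with equality when $\nu$ is also a product. For every event $\Omega$,
$$\nu(\Omega)\log\frac1{\sigma(\Omega)}\le\operatorname{Ent}(\nu|\sigma)+\log2. \tag{5}$$

## 3 Differentiation and Mycielski-Regularity

Throughout this section $\mu$ is an arbitrary Borel probability measure on a separable metric space. Define $\delta_k\ge0$ and $a_k>0$ by
$$\delta_k^2=(\mu\times\mu)\{(x,x')\in X_c^2:\rho(x,x')\le r_k(x)+r_k(x')\},\qquad a_k^2=\max\Big\{\delta_k,\frac1{\log(k+2)}\Big\}.$$
We start with three observations. The last two use classical arguments from differentiation theory.

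**Lemma 3.1.**

(a) *The sequences $\delta_k$ and $a_k$ decrease to $0$, and $\mu\{x\in X_c:y\in B_k(x)\}\le a_k^2$ for every $y$.*

(b) *Under $(\mathrm M_{\exp})$ the density theorem holds: for each Borel set $E$, the proportion of $E$ in open or closed balls about $x$ tends to $1_E(x)$ as the radius tends to $0$, for almost every $x$.*

(c) *Suppose that $A_k1_E\to1_E$ in measure for each Borel set $E$. Given $\eta>0$, there are $\delta>0$ and $k_0$ such that $\int A_k1_E\,d\mu\le\eta$ whenever $\mu E\le\delta$ and $k\ge k_0$.*

PROOF. (a) The sets defining $\delta_k^2$ decrease to the diagonal of $X_c^2$, which is null. The $k$th of them contains the Cartesian square of $\{x\in X_c:y\in B_k(x)\}$.

(b) Let $F$ be closed. Choose open sets $O_m\supseteq F$ with $\mu(O_m\setminus F)\le\exp(-e^m)$, and put $g=\sup_m m1_{O_m\setminus F}$. For every $p$,
$$\int\exp(g^p)\,d\mu\le1+\sum_m\exp(m^p-e^m)<\infty,$$
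so $g^*<\infty$ almost everywhere. A small ball $W$ about $x\in F$ lies in $O_m$, and then $\mu(W\setminus F)\le g^*(x)\mu W/m$. Hence $F$ has density $1$ at almost all its points. Now exhaust $E$ and $X\setminus E$, up to null sets, by closed subsets.

(c) Otherwise there are $k_1<k_2<\cdots$ and sets $E_i$ with $\mu E_i\le2^{-i-1}\eta$ and $\int A_{k_i}1_{E_i}\,d\mu>\eta$. Their union $E$ satisfies $\int A_k1_E\,d\mu\to\mu E\le\eta/2$, a contradiction. □

Here is our main result.

**Theorem 3.2.** *If $\mu$ satisfies $(\mathrm M_{\exp})$, then $\mu$ is Mycielski-regular.*

PROOF. Given a Borel function $f$ and $\epsilon>0$, all but measure $\epsilon$ of $X$ can be covered by finitely many closed sets on each of which $f$ oscillates by less than $\epsilon$. Also, almost surely, every atom occurs in $\omega$ and is from then on its own nearest point. So it suffices to fix a closed set $F$ and prove that almost surely
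$$\mu\{x\in F\cap X_c:\pi_n(x)\notin F\}\to0. \tag{6}$$

When spheres carry mass, $B_k(x)$ may stay the same for many values of $k$. To record when it first appeared, let $j_k(x)$ be the least $j\ge1$ with $\mu B_k(x)\ge2^{-j}$. Then $j_k(x)\le k$, and $j_k(x)$ is nondecreasing in $k$. It tends to infinity for $x\in X_c$. If $j=j_k(x)$, the definition of $r_j$ gives
$$r_j(x)=r_k(x),\qquad j_j(x)=j,\qquad 2^{-j}\le\mu B_j(x)\le2^{1-j}. \tag{7}$$
Put $W_j(x)=B_j(x)$ if $j_j(x)=j$, and $W_j(x)=U_j(x)$ otherwise. Thus
$$U_j(x)\subseteq W_j(x)\subseteq B_j(x),\qquad\mu W_j(x)\le2^{1-j},\qquad W_{j_k(x)}(x)=B_k(x).$$

Next we single out the points that belong to too many of these balls. Let
$$h_j(y)=\mu\{x:y\in W_j(x)\},\qquad H_j=\{y:h_j(y)>2^{-3j/4}\}.$$
(In the absence of ties, $2^jh_j$ is essentially the fixed-mass density of [10].) Fubini's theorem gives $\int h_j\,d\mu\le2^{1-j}$, so $\mu H_j\le2^{1-j/4}$. Put
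$$w_j=(j+2)^{a_j}\ge\exp\sqrt{\log(j+2)},\qquad g=\sup_jw_j1_{H_j}.$$
For every $p$ we have $w_j^p=o(j)$, and hence
$$\int\exp(g^p)\,d\mu\le1+\sum_j\exp(w_j^p)2^{1-j/4}<\infty.$$
Therefore $g^*<\infty$ almost everywhere, and
$$\mu(W_j(x)\cap H_j)\le2^{1-j}g^*(x)/w_j. \tag{8}$$

Fix an integer $L\ge1$. Define three random functions with values in $\{0,1\}$:

- $\alpha_j(x)=1$ when $\omega[L2^j]$ misses $W_j(x)\setminus H_j$;
- $\beta_j(x)=1$ when $\omega[L2^{j+1}]$ meets $W_j(x)\setminus(F\cup H_j)$;
- $\gamma_j(x)=1$ when $\omega[L2^{j+1}]$ meets $W_j(x)\cap H_j$.

We abbreviate $x\mapsto\alpha_{j_k(x)}(x)$ to $\alpha_{j_k}$, and similarly for $\beta$ and $\gamma$.

**Claim 3.3.** *If $L2^k\le n<L2^{k+1}$, then*
$$1_{\{\pi_n\notin F\}}\le\alpha_{j_k}+\beta_{j_k}+\gamma_{j_k}+\beta_k+\gamma_k .$$

PROOF. Suppose that all five terms vanish at $x$, and put $j=j_k(x)$. If $\omega[n]$ meets $U_k(x)$, then $\pi_n(x)\in W_k(x)$. So $\pi_n(x)\in F$, because $\beta_k(x)=\gamma_k(x)=0$.

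Otherwise all points of $\omega[n]\cap B_k(x)$ are at distance exactly $r_k(x)$ from $x$. Since $\alpha_j(x)=0$ and $W_j(x)=B_k(x)$, there is such a point with index less than $L2^j$. The rule for ties gives $\pi_n(x)\in\omega[L2^j]\cap W_j(x)$. So $\pi_n(x)\in F$, because $\beta_j(x)=\gamma_j(x)=0$. □

**Claim 3.4.** *Almost surely,*
$$\limsup_k\int_{F\cap X_c}(\alpha_{j_k}+\beta_{j_k}+\beta_k)\,d\mu\le e^{-L}.$$

PROOF. By Lemma 3.1(b), for almost every $x\in F\cap X_c$,
$$\mathbb E\beta_j(x)\le L2^{j+1}\mu(W_j(x)\setminus F)\to0.$$
For $j=j_k(x)$, (7) and (8) give
$$\mathbb E\alpha_j(x)\le\exp\big(-L(1-2g^*(x)/w_j)\big).$$
Since $j_k\to\infty$ on $X_c$ and the integrands are bounded, the expectation of the integral in the claim has upper limit at most $e^{-L}$.

It remains to bound the deviations. Let $\xi_j$ stand for $\alpha_j$ or $\beta_j$. Replacing a sample point $y$ by $y'$ can change $\xi_j(x)$ only if $y$ or $y'$ is in $W_j(x)\setminus H_j$. The set of such $x$ has measure at most $2\cdot2^{-3j/4}$. So for every Borel set $S$, (3) gives
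$$\lambda\Big\{\int_S(\xi_j-\mathbb E\xi_j)\,d\mu\ge j^{-2}\Big\}\le\exp\Big(-\frac{2^{j/2}}{4Lj^4}\Big). \tag{9}$$
With $S=F\cap X_c$, this and the Borel–Cantelli lemma handle the term $\beta_k$.

For the other two terms, let $S_{j,k}=\{x\in F\cap X_c:j_k(x)=j\}$, where $k\ge j$. By (7) and the monotonicity of $j_k$, these sets decrease as $k$ increases, and their intersection is empty. For fixed $j$, select one of them for each value taken by $\lfloor j^2\mu S_{j,k}\rfloor$. At most $j^2+1$ sets are selected, and every $S_{j,k}$ differs from a selected set by measure at most $j^{-2}$.

Apply (9) and the Borel–Cantelli lemma to the selected sets. Almost surely, for all large $j$,
$$\sup_{k\ge j}\int_{S_{j,k}}(\xi_j-\mathbb E\xi_j)\,d\mu\le2j^{-2}.$$
These bounds are summable, and $\mu S_{j,k}\to0$ for each fixed $j$. Hence
$$\limsup_k\sum_{j\le k}\int_{S_{j,k}}(\xi_j-\mathbb E\xi_j)\,d\mu\le0,$$
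which proves the claim. □

**Claim 3.5.** *Almost surely, $\int_{X_c}(\gamma_{j_k}+\gamma_k)\,d\mu\to0$.*

PROOF. First consider the balls that persist for a long time. Let $J(x)$ be the set of $j$ such that $j_k(x)=j$ for some $k>2j$. Suppose that $j<j'$ are both in $J(x)$, and choose such a $k$ for $j$. Then $j_{j'}(x)=j'>j_k(x)$, so $j'>k>2j$. Thus the elements of $J(x)$ grow at least geometrically. By (8),
$$\sum_{j\in J(x)}\mathbb E\gamma_j(x)\le4Lg^*(x)\sum_{m\ge0}\exp\big(-\sqrt{m\log2}\,\big)<\infty$$
for almost every $x$. By Fubini's theorem it is almost sure that, for almost every $x$, only finitely many $j\in J(x)$ have $\gamma_j(x)=1$. Bounded convergence now gives
$$\int_{X_c\cap\{j_k<k/2\}}\gamma_{j_k}\,d\mu\to0\quad\text{almost surely}. \tag{10}$$

For the remaining terms fix $C,\epsilon>0$. Let $\iota$ be either the function $j_k$ or the constant $k$, and put
$$S=\{x\in X_c:g^*(x)\le C,\ \iota(x)\ge k/2\}.$$
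Then
$$\int_S\gamma_\iota\,d\mu\le\sum_{i<L2^{k+1}}\mu\{x\in S:i<L2^{\iota(x)+1},\ x_i\in W_{\iota(x)}(x)\cap H_{\iota(x)}\}.$$
The summands are independent. Since $W_{\iota(x)}(x)\subseteq B_k(x)$, Lemma 3.1(a) bounds each by $a_k^2$.

Put $v_k=(k/2)^{a_k}$. Then $v_k\to\infty$, and $w_j\ge v_k$ for $k/2\le j\le k$. By (8) the sum has expectation at most $4LC/v_k$. So for large $k$, (4) gives
$$\lambda\Big\{\int_S\gamma_\iota\,d\mu\ge\epsilon\Big\}\le\Big(\frac{4eLC}{\epsilon v_k}\Big)^{\epsilon/a_k^2}\le v_k^{-\epsilon/(2a_k^2)}=(k/2)^{-\epsilon/(2a_k)}.$$
This is summable because $a_k\to0$. Together with (10), it shows that the integral in the claim almost surely has upper limit at most $2\epsilon+2\mu\{g^*>C\}$. Let $\epsilon\to0$ and $C\to\infty$ along sequences. □

By the three claims, the upper limit of the measure in (6) is almost surely at most $e^{-L}$. As $L$ is an arbitrary positive integer, the theorem follows. □

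For moderated Voronoi tessellations we can give a complete description.

**Theorem 3.6.** *The measure $\mu$ has moderated Voronoi tessellations if and only if the following three conditions hold.*

(i) *$\mu$ has light spheres.*

(ii) *$A_k1_E\to1_E$ in measure for every Borel set $E$.*

(iii) *$A_kg_k\to0$ in measure for every sequence of Borel functions $g_k\ge0$ with*
$$\int g_k\log(e+g_k)\,d\mu\le k2^{-k}. \tag{11}$$

PROOF. *Sufficiency.* Fix $\epsilon>0$ and an integer $L\ge1$ with $e^{-L}\le\epsilon$. Below, $k$ is large and $L2^k\le n<L2^{k+1}$. By (i) there is a $T$ such that
$$S_k=\{x\in X_c:\mu B_k(x)\le T2^{-k}\}$$
satisfies $\mu(X_c\setminus S_k)\le\epsilon$. For this proof put
$$h_k(y)=\mu\{x\in S_k:y\in B_k(x)\},\qquad H_k=\{h_k>2^{-3k/4}\},\qquad E_k=\{h_k>R2^{-k}\}.$$
Then $\mu H_k\le T2^{-k/4}$ and $\mu E_k\le T/R$. Since $n\mu B_k(x)\le2LT$ on $S_k$, Lemma 3.1(c) lets us fix $R$ so that, for large $k$,
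$$n\int_{S_k}\mu(E_k\cap B_k(x))\,d\mu(x)\le\epsilon. \tag{12}$$
For large $k$ we also have $H_k\subseteq E_k$.

Call $x$ *good* if $x\in S_k$ and $\omega[n]$ meets $B_k(x)$ but misses $B_k(x)\cap E_k$. The points of $S_k$ that are not good form the union of two sets:
$$D_1=\{x\in S_k:\omega[n]\text{ misses }B_k(x)\setminus H_k\text{ or meets }(B_k(x)\cap E_k)\setminus H_k\},$$
$$D_2=\{x\in S_k:\omega[n]\text{ meets }B_k(x)\cap H_k\}.$$
No point of $D_1$ is good, so (12) gives $\mathbb E\mu D_1\le e^{-L}+\epsilon\le2\epsilon$. As in (9),
$$\lambda\{\mu D_1\ge3\epsilon\}\le\exp\big(-\epsilon^22^{k/2}/(4L)\big). \tag{13}$$

We next show that, for all large $n$,
$$\lambda\{\mu D_2\ge\epsilon\}<4^{-k}. \tag{14}$$
We use the device of conditioning on the event and examining the marginals, as in Csiszár [5]. Suppose that (14) fails for some $n$ in each of infinitely many of the ranges $[L2^k,L2^{k+1})$. For such an $n$, condition on $\{\mu D_2\ge\epsilon\}$. The conditional law of $(x_0,\dots,x_{n-1})$ has relative entropy at most $k\log4$ with respect to $\mu^n$. By symmetry its marginals have a common density $q$, and therefore
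$$n\int(q\log q-q+1)\,d\mu\le k\log4.$$
The integrand is nonnegative, and is at least $\frac12q\log(e+q)$ where $q>e^3$. So $g_k=\frac13q1_{\{q>e^3\}}$ satisfies (11). Put $g_k=0$ for the other values of $k$. Taking the conditional expectation of $\mu D_2$, we get
$$\begin{aligned}\epsilon&\le\int_{S_k}\min\Big\{1,\ n\int_{B_k(x)\cap H_k}q\,d\mu\Big\}\,d\mu(x)\\&\le2LTe^3\int A_k1_{H_k}\,d\mu+\int\min\{1,6LT\,A_kg_k\}\,d\mu .\end{aligned}$$
The last line tends to $0$, by Lemma 3.1(c) and (iii). This contradiction proves (14).

Choose a finite set of atoms carrying all but $\epsilon$ of the atomic mass. The probability that it is not contained in $\omega[n]$ is summable in $n$, and so are the bounds (13) and (14). Hence, outside events with summable probabilities, the set $D$ of points that are neither good nor in $\omega[n]$ has measure at most $6\epsilon$.

If the tile of $z$ contains a good point, then $z\notin E_k$, and $z\in B_k(x)$ for every good $x$ in the tile. So the good points of any tile have measure at most $R2^{-k}\le2LR/n$. We finish with the halving argument used in [1]. If $M=4LR$, then at least half of each punctured tile of measure at least $M/n$ lies in $D$. Thus $\Lambda_n(M)\le2\mu D$, and $\sum_n\lambda\{\Lambda_n(M)>12\epsilon\}<\infty$.

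*Necessity of (i) and (ii).* Let $n=2^k$, let $b=\mu B_k(x)$, and let $E$ be Borel. Suppose that $x_i$, where $i<n$, is the first sample point in $B_k(x)$, that $x_i\in E$, and that none of $x_{i+1},\dots,x_{n-1}$ is in $U_k(x)$. Then $\pi_n(x)=x_i$. This event has probability at least $e^{-1}(1-b)^i\mu(E\cap B_k(x))$. Summing over $i<m$ gives
$$\lambda\{\pi_n(x)\in E\cap\omega[m]\}\ge\tfrac15A_k1_E(x)\qquad\text{if }1/b\le m\le n. \tag{15}$$

Assume that $\mu$ has moderated Voronoi tessellations. By Theorem 2.3, $\int_{X\setminus E}\lambda\{\pi_n(x)\in E\}\,d\mu(x)\to0$. So (15) with $m=n$ gives $\int_{X\setminus E}A_k1_E\,d\mu\to0$. Applying this also to the complement of $E$ proves (ii).

Given $\epsilon>0$, take $M$ from Definition 2.2, and let $T\ge\max\{1,M/\epsilon\}$ be a power of $2$. For large $k$,
$$\mathbb E\,\mu\{x\in X_c:\pi_n(x)\in\omega[n/T]\}\le\mathbb E\Lambda_n(M)+M/T\le3\epsilon.$$
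Now (15) with $E=X$ and $m=n/T$ gives $\mu\{x\in X_c:\mu B_k(x)>T2^{-k}\}\le15\epsilon$. This proves (i).

*Necessity of (iii).* Suppose that (i) holds and that $(g_k)$ violates (iii). At an atom $x$ we have $A_kg_k(x)\le k2^{-k}/\mu\{x\}\to0$. So there are $\epsilon,T>0$ such that, for infinitely many $k$, the set
$$S=\{x\in X_c:A_kg_k(x)\ge\epsilon,\ \mu B_k(x)\le T2^{-k}\}$$
has measure at least $\epsilon$. Put
$$c=e^{-4T},\qquad\theta=c/32,\qquad\eta=\tfrac12\epsilon(1-e^{-\theta\epsilon}).$$
Fix any $M$. Take a large $k$ as above, and let $2^k\le n<2^{k+1}$.

Draw $n$ independent points from $\mu$. Independently of them and of one another, replace each with probability $\theta\int g_k\,d\mu$ by a *planted* point, whose density is proportional to $g_k$. The resulting sample has a product law $\nu$, with marginal density $q=1+\theta g_k-\theta\int g_k\,d\mu$. Since
$$q\log q\le(1+\theta g_k)\log(1+\theta g_k)\le2\theta g_k\log(e+g_k),$$
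we have $\operatorname{Ent}(\nu|\mu^n)\le4\theta k$.

Let $G$ be the set of $x\in S$ for which $B_k(x)$ contains a planted point. Then $\mathbb E\mu G\ge2\eta$. If $B_k(x)$ and $B_k(x')$ are disjoint, the events $x\in G$ and $x'\in G$ have nonpositive covariance, because $(1-p-p')^n\le(1-p)^n(1-p')^n$ whenever $p,p'\ge0$ and $p+p'\le1$. Hence $\mu G$ has variance at most $\delta_k^2$. The expected number of planted points is at most $2\theta k$. So with probability at least $1/2$, we have $\mu G\ge\eta$ and at most $k^2$ points are planted.

For $x\in S$, the original $n$ points miss $B_k(x)$ with probability at least $(1-T2^{-k})^n\ge c$. Given the planting, then, with probability at least $c/2$ they do so for a fraction at least $c/2$ of $G$. For all these $x$ the point $\pi_n(x)$ is planted. Thus, with probability at least $c/4$, at most $k^2$ tiles cover a subset of $X_c$ of measure at least $c\eta/2$.

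Since $k^2M/n\to0$, it follows that $\nu\{\Lambda_n(M)\ge c\eta/4\}\ge c/4$. By (5),
$$\lambda\{\Lambda_n(M)\ge c\eta/4\}\ge2^{-4/c}e^{-k/2}.$$
There are $2^k$ such values of $n$, so the series in Definition 2.2 diverges at the level $c\eta/4$. This level does not depend on $M$, and so $\mu$ does not have moderated Voronoi tessellations. □

**Corollary 3.7.** *If $\mu$ satisfies $(\mathrm M_{\rm pol})$, then it has moderated Voronoi tessellations if and only if it has light spheres.*

PROOF. Lemma 3.1(b) gives condition (ii), so we need only check (iii). Let $(g_k)$ satisfy (11). As above, $A_kg_k\to0$ at every atom. Put $g_k'=g_k1_{\{g_k>2^{ka_k}\}}$. By Lemma 3.1(a) and (11),
$$\int_{X_c}A_kg_k'\,d\mu\le2^ka_k^2\int g_k'\,d\mu\le\frac{a_k}{\log2}\to0.$$
Let $g=\sup_k k2^{ka_k}1_{\{g_k>1/k\}}$. Since $\mu\{g_k>1/k\}\le k^22^{-k}$, all moments of $g$ are finite. Moreover $g_k-g_k'\le(1+g)/k$. Therefore $A_k(g_k-g_k')\le(1+g^*)/k\to0$ almost everywhere. □

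**Example.** *Every Radon probability measure on a finite-dimensional normed space has moderated Voronoi tessellations and is Mycielski-regular.* This includes all self-similar measures, with arbitrary weights and overlaps.

Such a measure differentiates $L^1$ by Besicovitch's theorem [11, Chapter 1]. Light spheres follow from Stone's cone argument [16]. Partition the unit sphere into finitely many Borel sets of diameter less than $1$, say $N$ of them. They divide the complement of any point $y$ into $N$ cones. If $x$ and $x'$ are in one cone and $\|x'-y\|\le\|x-y\|$, then $\|x-x'\|<\|x-y\|$. If also $y\in B_k(x)$, this gives $x'\in U_k(x)$. Letting $\|x-y\|$ approach its supremum, we see that the part of $\{x:y\in B_k(x)\}$ in each cone has measure at most $2^{-k}$. By Fubini's theorem $\int_{X_c}\mu B_k(x)\,d\mu(x)\le N2^{-k}$, and Markov's inequality applies.

**Example.** The same two conclusions hold for every doubling probability measure. It differentiates $L^1$ [11, Chapter 1], and $\mu B(x,r)\le C\mu B(x,r/2)\le C\mu U(x,r)$.

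They also hold for a nondegenerate Gaussian measure on $\ell^2$ whose covariance eigenvalues satisfy $c_{i+1}\le i^{-\alpha}c_i$ for some $\alpha>5/2$. Its spheres are null, and Tišer [17] proved that it differentiates $L^p$ for $p>1$.

We now show that neither integrability hypothesis can be weakened in the scale of Orlicz spaces.

**Theorem 3.8.** *Let $\Phi$ be a Young function.*

(a) *If $\Phi(u)\le\exp(u^p)$ for some $p$ and all large $u$, then every $\mu$ that differentiates $L^\Phi$ is Mycielski-regular. Otherwise there is a $\mu$ that differentiates $L^\Phi$, satisfies (1) for every measurable $f$, and is not Mycielski-regular.*

(b) *If $\Phi(u)\le u^p$ for some $p$ and all large $u$, then every $\mu$ with light spheres that differentiates $L^\Phi$ has moderated Voronoi tessellations. Otherwise there is a $\mu$ that differentiates $L^\Phi$ and does not have moderated Voronoi tessellations.*

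*In both cases the counterexample can be taken to be an atomless measure with light spheres on a compact subset of $\ell^2$.*

PROOF. Under the stated bounds, differentiation of $L^\Phi$ implies $(\mathrm M_{\exp})$ and $(\mathrm M_{\rm pol})$, respectively. So the positive assertions follow from Theorem 3.2 and Corollary 3.7.

For the counterexamples we place sets of small measure close to much of the space. That idea goes back to Preiss's example against the density theorem [15]; see also [14]. Here the sets are light enough to preserve differentiation, and they recur at many scales of mass.

*The space.* Numbers $t_s\ge2^{s+3}$ and integers $K_s\ge1$ will be chosen below for $s\ge1$. Let $Y_s$ consist of the binary *words* of length $K_s$ and of $K_s$ further points $z_1,\dots,z_{K_s}$, called *hubs*. Give $z_l$ the mass $2^{-l}/t_s$, and share the remaining mass equally among the words. Let $X=\prod_sY_s$, with the product measure $\mu$, which is atomless. An *$s$-cylinder* is obtained by fixing the first $s-1$ coordinates. Let $N_s$ be the number of $s$-cylinders and $m_s$ the least of their measures.

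For distinct $y,y'\in Y_s$ define a rank $\ell(y,y')$. For two words it is the first position at which they differ. For a word and $z_l$ it is $l$, and for two hubs it is $1$. If $0<\kappa_s<1/K_s$ is small enough, the matrix with diagonal entries $1$ and other entries $\kappa_s\ell(y,y')$ is positive definite. It is then the Gram matrix of unit vectors $(e_y)_{y\in Y_s}$.

For each $s$ and each $s$-cylinder take a copy of these vectors, placing all the copies in mutually orthogonal subspaces of $\ell^2$. Send $x\in X$ to $\sum_s2^{-s/2}e_{x(s)}$, using at stage $s$ the copy belonging to the $s$-cylinder of $x$. If $x$ and $y$ first differ in coordinate $s$, their images are at squared distance
$$\rho(x,y)^2=2^{1-s}\big(2-\kappa_s\ell(x(s),y(s))\big)\in(2^{1-s},2^{2-s}). \tag{16}$$
This identifies $X$ with a compact subset of $\ell^2$.

*The parameters.* Put
$$K_s=\lceil t_s^{N_s+1}\rceil\ \text{ in case (a)},\qquad K_s=\lceil(N_s+1)\log_2t_s\rceil\ \text{ in case (b)},$$
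and let $q_s=(m_s/(64N_st_s))^{N_s}$. The numbers $N_s$ and $m_s$ depend only on earlier stages. We want
$$\Phi(\sqrt{t_s})>t_s2^{K_s}/m_s. \tag{17}$$
For large $u=\sqrt{t_s}$, the right side is at most $\exp(u^{2N_s+3})$ in case (a), and at most $u^{2N_s+5}$ in case (b). By the assumption on $\Phi$, arbitrarily large values of $t_s$ satisfy (17). Choose one so large that $K_s\ge2K_{s-1}$ (with $K_0=0$), that $2^{K_s/2-4}\ge sN_s$, and that
$$K_sq_s\ge1\ \text{ in case (a)},\qquad2^{K_s}q_s\ge1\ \text{ in case (b)}. \tag{18}$$

*Balls and differentiation.* Suppose that $x(s)$ is a word, and that the $s$-cylinder of $x$ has measure $m$. Within this cylinder, let $Q_{s,l}(x)$ be the set of points whose $s$th coordinate is a word sharing its first $l-1$ digits with $x(s)$. Let $Z_{s,i}(x)$ be the set of points of the cylinder whose $s$th coordinate is $z_i$. By (16), for $1\le l\le K_s$ the set
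$$Q_{s,l}(x)\cup\bigcup_{i=l}^{K_s}Z_{s,i}(x) \tag{19}$$
is a closed ball about $x$. We have
$$m2^{-l}\le\mu Q_{s,l}(x)\le m2^{1-l},\qquad\mu\bigcup_{i\ge l}Z_{s,i}(x)\le\frac2{t_s}\mu Q_{s,l}(x). \tag{20}$$

Almost every $x$ has only finitely many hub coordinates. For such $x$, every sufficiently small closed ball of positive radius has the form (19). Its measure is at most $m2^{2-l}$, while the open ball of the same radius has measure at least $m2^{-l-1}$. Thus $\mu$ has light spheres.

Let $f\in L^\Phi$, scaled so that $\int\Phi(|f|)\,d\mu\le1$. The sets $Q_{s,l}(x)$ are cells of a refining sequence of finite partitions that generates the Borel sets. By the martingale theorem, the averages of $f$ over them tend to $f(x)$ almost everywhere. By Jensen's inequality and (17), the average of $|f|$ over any $Z_{s,i}(x)$ is at most $\sqrt{t_s}$. By (20), the hub part of (19) therefore contributes at most $2t_s^{-1/2}\mu Q_{s,l}(x)$ to the integral of $|f|$, and a vanishing proportion of the measure. Hence $\mu$ differentiates $L^\Phi$.

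In particular the density theorem holds, and this implies (1) by [3, 6]. Alternatively, take every $H_j$ empty in Claim 3.3 and in the computation of expectations in Claim 3.4.

*The exceptional events.* For $K_s/2<l\le K_s$, let $\Omega_l$ be the event that every $s$-cylinder contains a sample point $x_i$ with $2^{l-4}\le i<2^{l-3}$ and $x_i(s)=z_l$. These ranges of $l$ are disjoint for different $s$, so all the events $\Omega_l$ are independent.

Divide the $2^{l-4}$ indices into $N_s$ groups of size at least $2^{l-5}/N_s$, one for each cylinder. A group supplies the required point with probability at least
$$1-\exp\Big(-\frac{m_s}{32N_st_s}\Big)\ge\frac{m_s}{64N_st_s}.$$
Therefore $\lambda(\Omega_l)\ge q_s$.

Suppose that $\Omega_l$ occurs and $2^{l-3}\le n\le2^{l-2}$. Let $G$ be the set of $x$ such that $x(s)$ is a word and $Q_{s,l}(x)$ misses $\omega[n]$. By (20),
$$\mu G\ge1-1/t_s-n2^{1-l}\ge1/4.$$
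For $x\in G$ the ball (19) meets $\omega[n]$, and does so only in its hub part. So the $s$th coordinate of $\pi_n(x)$ is a hub.

In case (a), let $E$ be the set of points with at least one hub coordinate. Then $\mu E\le\sum_s1/t_s\le1/8$. By (18), $\sum_l\lambda(\Omega_l)=\infty$, so almost surely infinitely many $\Omega_l$ occur. Consequently $\mu\{x:\pi_n(x)\in E\}\ge1/4$ for infinitely many $n$. For $f=1_E$, then, the convergence in (2) fails for almost every $\omega$.

In case (b), take $l=K_s$. For $x\in G$, all points of $Z_{s,l}(x)$ are equidistant from $x$, and $\pi_n(x)$ is the first sample point in that set. So $N_s$ tiles cover $G$. For fixed $M$ and large $s$ we have $N_sM/n\le M/s\le1/8$, and hence $\Lambda_n(M)\ge1/8$ on $\Omega_l$. By (18),
$$\sum_{n=2^{l-3}}^{2^{l-2}}\lambda\{\Lambda_n(M)\ge1/8\}\ge2^{K_s-3}q_s\ge1/8$$
for all large $s$. Thus the series in Definition 2.2, with $\epsilon=1/8$, diverges for every $M$. □

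### 3.1 Conclusion

The two conclusions of [1, Theorem 3.2] need different amounts of differentiation. Given light spheres, differentiation of one $L^p$ with $p<\infty$ yields moderated Voronoi tessellations. Differentiation of one $\exp L^p$ yields Mycielski-regularity with no condition on spheres. Both statements are best possible among Young functions. Taking $\Phi(u)=e^u-1$ in Theorem 3.8 shows that the converse of Theorem 2.3 is false, even for atomless measures with light spheres.

Theorem 3.6 decides whether an individual measure has moderated Voronoi tessellations. We do not claim that $(\mathrm M_{\exp})$ is necessary for an individual measure to be Mycielski-regular. It is sharp in the sense of Theorem 3.8.

## References

[1] Bass, J. J., *Mycielski-regular measures*, Real Anal. Exchange 37 (2011/2012), 363–374.

[2] Boucheron, S., Lugosi, G. and Massart, P., *Concentration Inequalities*, Oxford University Press, 2013.

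[3] Cesari, T. and Colomboni, R., *A nearest neighbor characterization of Lebesgue points in metric measure spaces*, arXiv:2007.03937.

[4] Chaudhuri, K. and Dasgupta, S., *Rates of convergence for nearest neighbor classification*, arXiv:1407.0067.

[5] Csiszár, I., *Sanov property, generalized I-projection and a conditional limit theorem*, Ann. Probab. 12 (1984), 768–793.

[6] Devroye, L., *On the inequality of Cover and Hart in nearest neighbor discrimination*, IEEE Trans. Pattern Anal. Mach. Intell. 3 (1981), 75–78.

[7] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G., *On the strong universal consistency of nearest neighbor regression function estimates*, Ann. Statist. 22 (1994), 1371–1385.

[8] Fremlin, D. H., *Problem GO*, version of 30 October 2010, `https://www1.essex.ac.uk/maths/people/Fremlin/probGO.pdf`.

[9] Fritz, J., *Distribution-free exponential error bound for nearest neighbor pattern classification*, IEEE Trans. Inform. Theory 21 (1975), 552–557.

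[10] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R., *On k-nearest-neighbor regression in metric spaces*, arXiv:2610.41896.

[11] Heinonen, J., *Lectures on Analysis on Metric Spaces*, Springer, 2001.

[12] Kumari, S. and Pestov, V. G., *Universal consistency of the k-NN rule in metric spaces and Nagata dimension. II*, arXiv:2305.17282.

[13] Mycielski, J., *Learning theorems*, as quoted in [1, Theorem 1.1].

[14] Pestov, V. G., *Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III*, arXiv:2512.17058.

[15] Preiss, D., *Invalid Vitali theorems*, Abstracta, 7th Winter School on Abstract Analysis, Prague, 1979, 58–60.

[16] Stone, C. J., *Consistent nonparametric regression*, Ann. Statist. 5 (1977), 595–645.

[17] Tišer, J., *Differentiation theorem for Gaussian measures on Hilbert space*, Trans. Amer. Math. Soc. 308 (1988), 655–666.

[18] Wagner, T. J., *Convergence of the nearest neighbor rule*, IEEE Trans. Inform. Theory 17 (1971), 566–571.
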